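# Learning Vector Rewards and Their Reward Cone from Ordinal Preferences: Minimax Rates for Multi-Objective Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator with several objectives can report whether one trajectory beats another under some acceptable trade-off. We determine how accurately such labels reveal both the latent vector returns and the cone of acceptable trade-offs. We assume no features, no parametric form for the cone and no known link function. For $n$ random trajectories, $d\ge3$ objectives and $M$ labelled pairs, the minimax error up to an affine change of objectives is
$$\frac nM+M^{-1/(d-1)},$$
up to a factor $n^{o(1)}$ in the first term and a logarithm in the second. The upper bound holds for all trajectories simultaneously, under a generic condition on the cone that is necessary for identifiability. With every pair labelled, the rate is $n^{-2/(d-1)}$, far below the spacing $n^{-1/d}$ of the sample. The guarantee transfers to Pareto fronts of policies and, through repeated queries, to noisy answers.

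## 1 Introduction

Cherukuri and Lala [1] pose the following objective for multi-objective inverse reinforcement learning. Given preference labels, find a vector reward $\mathbf R$ and a reward cone $\mathcal C$ such that
$$y_{ij}=\mathbb I\big[\exists\,w\in\mathcal C:\ w\cdot\mathbf R(\tau_i)>w\cdot\mathbf R(\tau_j)\big].\tag{1}$$
We have written their rule for trajectories. Their analysis applies logistic regression to differences of returns, so it treats $\mathbf R$ as known. This paper addresses the joint problem, in which the returns and the cone are both hidden.

There are two obstacles. First, the labels are ordinal, while the value of a policy is an expectation and needs cardinal rewards. If $\mathcal C$ is the orthant, any increasing transformation of one objective leaves (1) unchanged. Second, a finite sample is sparse. Treating it as an approximation of a continuum loses the sample spacing $n^{-1/d}$, which turns out to be much larger than the optimal error.

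### Contributions

- We prove that every nondegenerate model fitting the labels attains the rate in the abstract (Theorem 6.1). The cone need not be smooth or polyhedral.
- We prove that the term $n/M$ is necessary even if the cone is known, and that $M^{-1/(d-1)}$ is necessary even if the returns are known (Theorem 6.3). Thus accuracy $\epsilon$ takes $\epsilon^{-(d-1)/2+o(1)}$ trajectories.
- For Bradley–Terry-type noise with an unknown link, we give an adaptive procedure that uses $n^{1+o(1)}/\epsilon^2$ answers when $n\ge\epsilon^{-(d-2)}$ and the pool is large enough for Theorem 6.1. We prove a lower bound of order $n/\epsilon^2$.

## 2 Related Work

### 2.1 Preference Learning with Several Objectives

Incomplete preferences over lotteries have a multi-utility representation [2, 3], in which the lotteries supply the cardinal scale. Our evaluator compares only individual trajectories. The closest learning result is that of Drago et al. [4]. They infer vector rewards from comparisons that allow incomparability, using a specified extension of the Bradley–Terry model and utilities linear in known features. Here each trajectory has its own unknown return, and the dominance relation is nonparametric.

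### 2.2 Order Isomorphisms

Alexandrov [5] and Zeeman [6] showed that order-preserving bijections can be forced to be affine. For general cones, see [7, 8], which concern exact isomorphisms on unbounded domains. Local results for Lorentz and matrix cones appear in [9, 10]. Braun [11] and Madsen [12] study reconstruction from causal orders in Lorentzian geometry. We need rates for a finite, partly observed order whose cone is unknown.

### 2.3 Geometric Estimation

Ordinal embedding recovers points from distance comparisons. Consistency is proved in [13], and [14] gives bounds in terms of the sample spacing. Our cone exponent is the familiar one for Hausdorff approximation of a convex set from observed points [15].

We borrow four standard ideas: compactness proofs of stability [16], smoothing a group action by averaging [17], weighted particle approximations [18], and querying only uncertain labels [19].

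## 3 Preliminaries

### 3.1 Reward Cones and Dominance

Fix $d\ge3$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. All cones are closed, convex and pointed, with nonempty interior. The *dominance cone* of $\mathcal C$ is its dual $K=\{z:w\cdot z\ge0\ \forall w\in\mathcal C\}$. The *margin*
$$g_K(z)=\min\{w\cdot z:\ w\in\mathcal C,\ |w|=1\}$$
is the signed distance to $\partial K$, positive inside $K$. It is concave, positively homogeneous and 1-Lipschitz.

Let $D(K,K')$ be the Hausdorff distance between $K\cap\mathbb B$ and $K'\cap\mathbb B$. Duality preserves this distance [20], so $D(K,K')=D(\mathcal C,\mathcal C')$. It follows that
$$|g_K(z)-g_{K'}(z)|\le2D(K,K')\,|z|.\tag{2}$$

### 3.2 Models and Loss

Write $x_i=\mathbf R(\tau_i)$ for the true returns and $K$ for the true dominance cone. A *model* consists of points $x_1',\dots,x_n'$ and a cone $K'$. An invertible affine map $T$ acts on the points, and on the cone through its linear part, without changing any label. We therefore use the loss
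$$\ell(x',K')=\inf_T\max\Big\{\max_i|Tx_i'-x_i|,\ D(TK',K)\Big\}.$$

### 3.3 Pareto Fronts

Suppose that $x_i\in\mathbb B$ and that each policy $\pi$ induces a distribution on the trajectories, with expected return $\mathbf V^\pi$. Call $\pi$ *$\alpha$-optimal for $w$* if $w\cdot\mathbf V^\pi$ is within $\alpha$ of its supremum. A model with loss below $\epsilon$ recovers the front in both directions:

- For each unit $w\in\mathcal C$, some fitted weight has only maximizers that are $6\epsilon$-optimal for $w$.
- The maximizers of each nonzero fitted weight are $6\epsilon$-optimal for some unit $w\in\mathcal C$.

Indeed, after applying $T$, expected returns differ by at most $\epsilon$ and unit weights can be matched within $2\epsilon$. Scalarized values then differ by at most $3\epsilon$.

## 4 Problem Formulation

### Preference Feedback Model

Rule (1) says that $y_{ij}=\mathbb I[g_K(x_j-x_i)<0]$. Each unordered pair is *selected* independently with probability $p$, and both of its orders are labelled. Let $E$ be the adjacency matrix of the selected pairs, and put $M=pn^2$.

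A model *$\delta$-fits* a set of labels if it predicts every label whose margin in that model exceeds $\delta$ in absolute value. Two models are *$\delta$-compatible* if no selected ordered pair has margins of opposite signs in the two models, both exceeding $\delta$ in absolute value. Models that $\delta$-fit the same labels are $\delta$-compatible.

### Probabilistic Preference Model

Queries may be repeated, and answers are conditionally independent. Their error probabilities are unknown and may depend on the pair. For a known $\gamma\in(0,1/4]$, we consider two conditions.

- **Bounded noise:** an answer is correct with probability at least $\frac12+\gamma$.
- **Margin noise:** an answer is correct with probability at least $\frac12+\gamma|g_K(x_j-x_i)|$.

For suitable $\gamma$, margin noise includes the Bradley–Terry version of (1),
$$\mathbb P(y_{ij}=1)=\big(1+e^{\eta g_K(x_j-x_i)}\big)^{-1}.\tag{3}$$

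### Assumptions

**(A1)** The returns are independent samples from an unknown density $f$ supported on an unknown convex body $\Omega\subseteq\mathbb B$. The body is a union of closed balls of radius $\rho$, and $1/b\le f\le b$ on it.

**(A2)** The cone $K$ belongs to a compact family $\mathcal K$ of rigid cones (Definition 5.1).

The learner knows $d,\rho,b$ and $\mathcal K$, and constants may depend on them. We take $b$ large enough to allow the uniform density on $\mathbb B$.

### Learning Objective

Call a model *admissible* if $K'\in\mathcal K$ and there is a pair $(\Omega',f')$ as in (A1) such that:

- all $x_i'$ lie in $\Omega'$;
- their empirical measure differs from $f'$ by at most $n^{-1/4}$ on every axis-parallel box.

This excludes collapsed configurations. The estimator returns any admissible model that $\delta$-fits the labels.

## 5 Identifiability of the Reward and the Cone

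A *regular pair* $(z,w)$ consists of a unit vector $z\in\partial K$ and a vector $w$ that is the only unit vector of $\mathcal C$ orthogonal to $z$.

**Definition 5.1 (Rigidity).** The cone $K$ is *rigid* if zero is the only symmetric bilinear map $Q:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that $w\cdot Q(a,z)=0$ for all $a$ and all regular pairs $(z,w)$.

In classical terms, the first prolongation [21] of the cone's automorphism algebra vanishes.

**Lemma 5.2.**

(a) If $K$ is rigid and $H$ is a linear hyperplane, the normals $w$ of the regular pairs with $z\notin H$ span $\mathbb R^d$.

(b) Rigid cones form an open dense set. In particular, $K$ is rigid if $\mathcal C$ is polyhedral and has $d+1$ extreme rays of which any $d$ are independent.

(c) If $K$ is not rigid, there are non-affine smooth maps of $\mathbb B$, arbitrarily close to the identity, that preserve every label.

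By (b), any small closed ball around a rigid cone satisfies (A2). By (c), rigidity is necessary. The rate theorem uses the following qualitative converse, which is of Alexandrov–Zeeman type.

**Lemma 5.3.** Let $K$ be rigid, and let $\phi$ be a homeomorphism between connected open subsets of $\mathbb R^d$. If $y-x\in K\iff\phi(y)-\phi(x)\in K'$, then $\phi$ is affine and its linear part maps $K$ onto $K'$.

## 6 Sample Complexity of Joint Recovery

### 6.1 Theoretical Guarantee

Fix $\kappa\in(0,1)$ and set
$$\delta_*=\max\Big\{\frac{n^{1+\kappa}}M,\ \Big(\frac{\log n}M\Big)^{1/(d-1)}\Big\}.$$

**Theorem 6.1 (Joint Recovery).** Assume (A1) and (A2). There are constants $C,n_0,\delta_0>0$, depending only on $d,\rho,b,\mathcal K,\kappa$, with the following property. If $n\ge n_0$ and $\delta_*\le\delta\le\delta_0$, then with probability at least $1-1/n$ the true model is admissible, and every admissible model that is $\delta$-compatible with it satisfies
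$$\ell(x',K')\le C\delta.$$

The probability concerns only the returns and the selected pairs. Labels of pairs with true margin in $[-\delta,\delta]$ may be adversarial.

**Corollary 6.2.** Under bounded noise, if $n\ge n_0$ and $\delta_*\le\delta_0$, an expected $O(\gamma^{-2}M\log n)$ non-adaptive answers give loss at most $C\delta_*$ with probability at least $1-2/n$.

This follows by taking the majority of $O(\gamma^{-2}\log n)$ answers for each selected ordered pair.

**Proof Sketch of Theorem 6.1.**

1. **Consistency.** Lemma 5.3 and expansion of the comparison graph show that the error $\varepsilon$ tends to zero. Suppose that $\varepsilon\gg\delta$, and put $u_i=(x_i'-x_i)/\varepsilon$.
2. **Short comparisons.** A pair near $\partial K$ bounds one component of $u_j-u_i$. The error in the cone contributes in proportion to the pair's length, so it is negligible for short pairs.
3. **Mixing.** We chain these bounds through a fixed number of steps in independent directions. The resulting walks mix, so $u$ is asymptotically continuous.
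4. **Rigidity.** Pairs with a common direction share the same cone error. This forces the limit of $u$ to be affine, so a better alignment would have removed it.

### 6.2 Lower Bounds and Minimax Optimality

**Theorem 6.3.** Let $\mathcal K$ have nonempty interior, and let the returns be uniform on $\mathbb B$. There is $c>0$ such that, for large $n$, each bound below holds with probability at least $1/3$ for some $K\in\mathcal K$.

(a) Any estimator using noiseless labels of at most $M$ non-adaptively chosen pairs, in expectation, has loss at least $c\min\{1,\ n/M+M^{-1/(d-1)}\}$.

(b) Any estimator using $N$ adaptive answers from (3) has loss at least $c\min\{1,\sqrt{n/N}\}$. Here $c$ also depends on $\eta$.

Taking $M=n^2$ shows that accuracy $\epsilon$ requires $n\gtrsim\epsilon^{-(d-1)/2}$ even when the whole order is revealed. By Theorem 6.1, $O(\epsilon^{-(d-1)/2}\sqrt{\log(1/\epsilon)})$ trajectories suffice for $d\ge4$, and $\epsilon^{-1-o(1)}$ suffice for $d=3$.

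## 7 An Adaptive Algorithm for Pareto Front Recovery

Under margin noise, labels near the boundary are expensive. The following procedure asks only for labels that the previous round left uncertain.

**Algorithm 1.** Put $\delta_t=2^{-t}\delta_0$ and $M_t=\max\{n^{1+\kappa}/\delta_t,\ \delta_t^{1-d}\log n\}$. Let $J$ be the first index with $C\delta_J<\epsilon$. For $t=0,\dots,J$:

1. Select fresh pairs with probability $M_t/n^2$.
2. If $t\ge1$, copy each label whose margin in the previous model exceeds $C_1\delta_t$ in absolute value.
3. For every other label, take the majority of $\lceil C_2\delta_t^{-2}\log n\rceil$ answers.
4. Choose an admissible model that $\delta_t$-fits these labels.

Return the last model and its optimal policies.

**Proposition 7.1.** Assume (A1), (A2) and margin noise. Take $\delta_0$ small and $C_1,C_2,n$ large, and suppose that $M_J\le n^2$. With probability at least $0.9$, Algorithm 1 has loss below $\epsilon\in(0,1)$ and uses
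$$O\big((n^{1+\kappa}+\epsilon^{-(d-2)}\log n)\,\epsilon^{-2}\log n\big)$$
answers.

## 8 Conclusion and Future Work

For a generic reward cone, ordinal labels determine cardinal vector rewards. Learning the returns and the cone together has the same polynomial cost as the harder of the two separate problems. Natural next questions are whether the factor $n^\kappa$ can be removed and whether the rate can be attained in polynomial time.

# Technical Appendix

## A Proofs

### A.1 Proof of Lemma 5.2

**(a)** Write $H=\xi^\perp$. If $v\ne0$ were orthogonal to all the normals in question, then $Q(a,z)=(\xi\cdot a)(\xi\cdot z)v$ would contradict rigidity.

For the other parts, we first show that a linear map $A$ satisfies $w\cdot Az=0$ for all regular pairs if and only if $e^{tA}K=K$ for all $t$.

If $e^{tA}K=K$, then $w\cdot e^{tA}z$ is minimal at $t=0$, which gives one direction. Conversely, fix $e\in\operatorname{int}K$ and let $h(y)=\min\{w\cdot y:w\in\mathcal C,\ w\cdot e=1\}$. Wherever $h$ is differentiable, $(y-h(y)e,\nabla h(y))$ is a regular pair after normalization. Hence
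$$|\nabla h(y)\cdot Ay|=|h(y)\,\nabla h(y)\cdot Ae|\le C|h(y)|\quad\text{a.e.}$$
By Fubini's theorem and Gronwall's inequality, $h(e^{tA}y)$ has constant sign in $t$ for almost every $y$. Continuity gives $e^{tA}K=K$.

**(b)** The identity $e^{tQ(a,\cdot)}K=K$ passes to limits of pairs $(K,Q)$ with $\|Q\|=1$. So the non-rigid cones form a closed set.

If $\mathcal C$ is polyhedral and $w_k$ spans an extreme ray, then $w_k\cdot Q(a,\cdot)$ vanishes on $w_k^\perp$. Symmetry gives $w_k\cdot Q=c_k\,w_k\otimes w_k$. The $d+1$ given rays satisfy $\sum\alpha_kw_k=0$ with all $\alpha_k\ne0$, so $\sum\alpha_kc_k\,w_k\otimes w_k=0$. These $d+1$ squares are linearly independent, and thus $Q=0$. Such cones are dense when $d\ge3$.

**(c)** Let $Q\neq0$ witness non-rigidity, and let $F_t$ be the flow of $x\mapsto Q(x,x)$. It exists on $3\mathbb B$ for small $|t|$. Since $\partial_tDF_t=2Q(F_t,\cdot)DF_t$, every $DF_t(x)$ is a linear automorphism of $K$. Integration along segments shows that $F_t$ and $F_{-t}$ preserve the order. Finally, $D^2F_t(0)=2tQ$. ∎

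### A.2 Probabilistic Tools

We work with a sequence of instances, indexed by an unbounded set of integers $n$, such that
$$K_n\to K,\qquad\Omega_n\to\Omega,\qquad\delta=\delta_n\to0,\qquad\delta_n/\delta_*\to\infty.\tag{4}$$
Then $K$ is rigid, $\Omega$ is a union of $\rho$-balls, and $pn\delta\ge n^\kappa$ for large $n$. Every compact subset of $\operatorname{int}\Omega$ eventually lies in $\Omega_n$.

A sequence of events is *overwhelming* if its failure probability is $O(n^{-A})$ for every $A$. We use countably many overwhelming events, which depend only on the sequence (4). A sequence of outcomes is *typical* if each of these events holds for all large $n$.

The following events are overwhelming. It is enough to use rational parameters.

**(E1)** The true model is admissible, and $\|E-p\mathbf 1\mathbf 1^\top\|_{\rm op}\le(pn)^{2/3}$.

**(E2)** For a fixed closed ball $O\subset\operatorname{int}\Omega$, every vertex has at least $c_O\,pn$ neighbours with returns in $O$.

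**(E3)** Fix $x$ and $t,\beta>0$ with $x+(t+3\beta)\mathbb B\subset\operatorname{int}\Omega$. For every unit vector $z$, there are a selected pair $(i,j)$ and $t'\in[t,t+\beta]$ with
$$|x_i-x|\le\beta,\qquad|x_j-x_i-t'z|\le\delta.$$

The first two follow from the Vapnik–Chervonenkis, matrix Bernstein and Chernoff inequalities.

For (E3) we use Suen's inequality [22]. Consider indicators with a dependency graph. Let $\mu$ be their total mean, $\Delta$ the sum of the joint expectations over adjacent pairs, and $\mu'$ the largest total mean of the neighbours of one indicator. The probability that all of them vanish is at most
$$\exp\big(-\min\{\mu^2/(8\Delta),\ \mu/(6\mu'),\ \mu/2\}\big).$$
Fix $z$, and take the indicators that the pairs $i\le n/2<j$ satisfy (E3) with tolerance $\delta/2$. Join two indicators if they share an index. With $q=p\delta^{d-1}$, we have $\mu\asymp n^2q$, $\Delta=O(n^3q^2)$ and $\mu'=O(nq)$. The failure probability is at most $\exp(-c\min\{n,M\delta^{d-1}\})$, and $M\delta^{d-1}/\log n\to\infty$. A union bound over a $\delta/2$-net of directions proves (E3).

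The remaining events come from the next lemma. Write $k_{r:s}=k_r*\cdots*k_s$, and set $L=d(\lceil2/\kappa\rceil+2)$.

**Lemma A.1 (Mixing).** Condition on $x_i=x$. Let $I_0=\{i\},I_1,\dots,I_L$ be fixed disjoint vertex sets with $|I_l|\ge n/(2L)$ for $l\ge1$. Let $k_1,\dots,k_L$ be deterministic probability densities such that, for a constant $\Lambda$:

- $\|k_l\|_\infty\le\Lambda/\delta$;
- any $d$ consecutive densities have convolution bounded by $\Lambda$;
- $U_l=x+\operatorname{supp}k_1+\dots+\operatorname{supp}k_l\subset\Omega_n$ for $l\ge1$.

For $h\in I_{l-1}$, define
$$(P_lv)(h)=\frac1{p|I_l|}\sum_{j\in I_l}E_{hj}\frac{k_l(x_j-x_h)}{f(x_j)}v_j.$$
With overwhelming probability, uniformly in $x$, we have $(P_l1)(h)=1+o(1)$ whenever $x_h\in U_{l-1}$, where $U_0=\{x\}$, and
$$\sup_{\|v\|_\infty\le1}\Big|(P_1\cdots P_Lv)(i)-\frac1{|I_L|}\sum_{j\in I_L}\frac{k_{1:L}(x_j-x)}{f(x_j)}v_j\Big|=o(1).\tag{5}$$

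The supremum matters because we will apply (5) to vectors that depend on the data.

*Proof.* **Fixed test functions.** Let $H$ be a deterministic function bounded by a constant, and regard it as the vector $(H(x_j))_j$. By Bernstein's inequality, with overwhelming probability,
$$(P_lH)(h)=\int k_l(y-x_h)H(y)\,dy+O(n^{-\kappa/3})$$
for all $h$ with $x_h\in U_{l-1}$. This proves the row-sum claim. Iterating it gives
$$(P_1\cdots P_lH)(i)=\int k_{1:l}(y-x)H(y)\,dy+O(n^{-\kappa/3}).\tag{6}$$
All terms are bounded by a power of $n$, so (6) also holds in $L^q$ of the probability space for each fixed $q\ge2$.

**Weights.** Let $W_l(y)$ be the weight of a vertex of layer $l$ placed at $y$, with fresh edge indicators $E_{hy}$:
$$W_1(y)=\frac{E_{iy}k_1(y-x)}p,\qquad W_{l+1}(y)=\frac1{p|I_l|}\sum_{h\in I_l}W_l(h)E_{hy}\frac{k_{l+1}(y-x_h)}{f(x_h)}.$$
Here $W_l(h)$ uses the actual position and edges of $h$. Then
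$$(P_1\cdots P_lv)(i)=\frac1{|I_l|}\sum_{j\in I_l}\frac{W_l(j)}{f(x_j)}v_j.$$
Let $\mathcal F_l$ record the positions of, and the edges among, $I_0\cup\dots\cup I_l$. Put
$$\nu_l(y)=\mathbb E[W_l(y)\mid\mathcal F_{l-1}],\qquad a_l=\sup_y\|W_l(y)\|_q.$$

Given $\mathcal F_{l-1}$, the weight $W_{l+1}(y)$ averages $m=|I_l|$ independent copies of a variable $\xi\ge0$. Its mean is $\nu_l*k_{l+1}(y)$, and for $r\ge1$,
$$\mathbb E[\xi^r\mid\mathcal F_{l-1}]\le\Big(\frac{b\Lambda}{p\delta}\Big)^{r-1}\int\mathbb E[W_l(y')^r\mid\mathcal F_{l-1}]\,k_{l+1}(y-y')\,dy'.$$
Rosenthal's inequality bounds the $q$th absolute central moment of such an average by $C_q\big(m^{1-q}\mathbb E\xi^q+(\mathbb E\xi^2/m)^{q/2}\big)$. Applying it conditionally, followed by Jensen's inequality, gives
$$\|W_{l+1}(y)-\nu_l*k_{l+1}(y)\|_q\le C_qn^{-\kappa/2}a_l.\tag{7}$$
Conditioning on $\mathcal F_l$ shows that (7) also holds with $\nu_{l+1}$ in place of $W_{l+1}$. Since $a_1=O(n)$, all $a_l$ are $O(n)$.

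**Decay.** The function $H_y=k_{l+1:l+d}(y-\cdot)$ is bounded by $\Lambda$, and
$$\nu_{l+1}*k_{l+2:l+d}(y)=(P_1\cdots P_lH_y)(i).$$
Use (6) for this term, and telescope the remaining $d-1$ steps using (7). This gives
$$\|W_{l+d}(y)-k_{1:l+d}(y-x)\|_q\le C_qn^{-\kappa/3}+C_qn^{-\kappa/2}\max_{l<s<l+d}a_s.\tag{8}$$
As $k_{1:l+d}\le\Lambda$, induction gives $a_l=O(1+n^{1-j\kappa/2})$ for $jd<l\le(j+1)d$. At level $L$, the right side of (8) is therefore $O(n^{-\kappa/3})$ for every $q$. Markov's inequality and a union bound over $I_L$ prove (5). ∎

### A.3 The Local Rate

**Proposition A.2.** Consider typical outcomes of a sequence (4). Let $(x',K_n')$ be $\delta$-compatible with the truth, with $\max_i|x_i'-x_i|\to0$ and $K_n'\to K$. Then $\ell(x',K_n')=O(\delta)$.

*Proof.* Let $T_n$ minimize $\max_i|Tx_i'-x_i|$ over affine maps, and call the minimum $\varepsilon$. The samples become dense in $\Omega$, so $T_n\to\mathrm{id}$. Replace the model by its image under $T_n$. It is now $2\delta$-compatible with the truth.

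Write $g=g_{K_n}$ and $g'=g_{K_n'}$. Fix a unit vector $e\in\operatorname{int}K$. For large $n$, both $g$ and $g'$ increase along every line in direction $e$, at a rate between some $c>0$ and $1$.

**Step 1: the cone error is $O(\varepsilon+\delta)$.** Apply (E3) with one fixed choice of $(x,t,\beta)$. The pair supplied for a unit vector $z$ has true margin $t'g(z)+O(\delta)$ and fitted margin $t'g'(z)+O(\varepsilon+\delta)$. So $g(z)$ and $g'(z)$ cannot have opposite signs while both exceed $C(\varepsilon+\delta)$ in absolute value.

Take a unit vector of either cone and move it along $e$ by a large multiple of $\varepsilon+\delta$. By the preceding sentence, it is then within $O(\varepsilon+\delta)$ of the other cone. Hence
$$D(K_n',K_n)\le C(\varepsilon+\delta).\tag{9}$$

It remains to prove that $\varepsilon=O(\delta)$. Suppose instead that $\delta/\varepsilon\to0$ along a subsequence. Put
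$$u_i=(x_i'-x_i)/\varepsilon,\qquad\psi=(g'-g)/\varepsilon.$$
Then $|u_i|\le1$. By (2) and (9), $|\psi(z)|\le C_0|z|$, where $C_0$ depends only on $K$ and $\Omega$.

**Step 2: linearization.** Fix a regular pair $(z,w)$ and $\theta>0$. For large $n$ and all directions sufficiently close to $z$, every minimizing weight in the definition of $g'$ lies within $\theta$ of $w$. Otherwise a limit of minimizers would be a second unit normal at $z$.

The difference $g'(a)-g'(a')$ lies between $w_a\cdot(a-a')$ and $w_{a'}\cdot(a-a')$, where $w_a,w_{a'}$ are minimizers at $a,a'$. So if $x_j-x_i$ has direction close enough to $z$ and length bounded below, then
$$\big|g'(x_j'-x_i')-g(x_j-x_i)-\varepsilon\,[\psi(x_j-x_i)+w\cdot(u_j-u_i)]\big|\le2\theta\varepsilon.$$
Suppose also that the pair is selected and that $3\delta\le\sigma g(x_j-x_i)\le O(\delta)$ for a sign $\sigma$. Compatibility gives $\sigma g'(x_j'-x_i')\ge-2\delta$. Therefore
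$$\sigma\,[w\cdot(u_j-u_i)+\psi(x_j-x_i)]\ge-2\theta-o(1).\tag{10}$$

**Step 3: asymptotic continuity.** Fix $x_0\in\Omega$ and $\lambda\in\mathbb R^d$. We claim that there is a constant $C'$ with the following property. For every $\theta\in(0,1)$, there are a neighbourhood $V$ of $x_0$ and functions $\Phi_n$, Lipschitz uniformly in $n$, such that
$$\max_{x_i\in V}|\lambda\cdot u_i-\Phi_n(x_i)|\le C'\theta+o(1).\tag{11}$$

*A tree of directions.* Take a $\rho$-ball in $\Omega$ containing $x_0$. Let $\nu\ne0$ point from $x_0$ to its centre, with $\nu$ arbitrary if $x_0$ is the centre.

Build a $d$-ary tree of depth $L$. The root carries the weight $\lambda$, and each other node carries a regular pair $(z,w)$. By Lemma 5.2(a), we can choose the children of a node so that its weight is a linear combination of theirs and their directions $z$ avoid a prescribed hyperplane.

At the root, prescribe $\nu^\perp$. Elsewhere, prescribe a hyperplane containing the last $d-1$ directions on the path, or all of them if there are fewer. Any $d$ consecutive directions on a path then form a basis. For a node $v$, let $\alpha_v$ be the product of the coefficients on the path to $v$. The tree does not depend on $\theta$.

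*Step distributions.* Give each non-root node a sign $\tau$ and a length $r\le\theta$. Take $\tau=\operatorname{sign}(\nu\cdot z)$ at depth one and $\tau=1$ below it. Its allowed steps are $\tau t\zeta$, with $t\in[r,2r]$ and $|\zeta-z|\le\beta$.

Choose the depth-one lengths, then the other lengths, and then $\beta<1$ and $V$, small enough that:

- every walk from $V$ stays in a fixed compact subset of $\operatorname{int}\Omega$ after its first step;
- any $d$ consecutive vectors $\zeta$ have determinant bounded away from zero;
- the directions $\zeta$ are close enough to $z$ for Step 2.

For each node and sign $\sigma$, define a random step $Z^\sigma=\tau t\zeta^\sigma$. Draw $t$ from a smooth density supported in $[r,2r]$, draw $h$ uniformly from a small disc in $e^\perp$, and draw $U$ uniformly from $[3,4]$, all independently. Set $\zeta^\sigma=z+h+se$, where $s$ solves
$$g(\zeta^\sigma)=\sigma U\delta/r.$$
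If the disc is small and $n$ is large, then $|\zeta^\sigma-z|\le\beta$. Since $g$ has slope in $[c,1]$ along $e$, we have $|\zeta^+-\zeta^-|=O(\delta)$, and $Z^\sigma$ has density $O(1/\delta)$. Also $\sigma g(t\zeta^\sigma)\in[3\delta,8\delta]$.

Conditionally on their vectors $\zeta$, the sum of $d$ consecutive steps is a uniformly invertible linear image of a smooth product density. Its density is therefore bounded and Lipschitz, uniformly in $n$. The same holds for the sum of all $L$ steps on a path. Under the coupling above, reversing all signs $\sigma$ changes this last density by $O(\delta)$ in supremum norm.

Partition the vertices into $L$ nearly equal layers. For each $i$ with $x_i\in V$, delete $i$ from its layer and apply Lemma A.1 to every path and sign pattern. A union bound makes the intersection of these events overwhelming.

*Iteration.* Suppose that $\{h,j\}$ is selected and $x_j-x_h\in\operatorname{supp}Z^\sigma$. Apply (10), exchanging $h$ and $j$ if $\tau=-1$. Since $|\psi(t\zeta^\sigma)|\le4C_0\theta$, we obtain
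$$\sigma\tau\,w\cdot u_h\le\sigma\tau\,w\cdot u_j+(2+4C_0)\theta+o(1).$$
At the node $v$, choose $\sigma=\tau\operatorname{sign}\alpha_v$, discarding nodes with $\alpha_v=0$. Average over $j$ using the positive operator $P$ of that node. Its row sums are $1+o(1)$, so
$$\alpha_v\,w\cdot u_h\le\alpha_v\,P(w\cdot u)(h)+(2+4C_0)|\alpha_v|\theta+o(1).$$
Expand $w$ in the weights of its children and repeat. At depth $L$, (5) gives $\lambda\cdot u_i\le\Phi_n(x_i)+C'\theta+o(1)$, where
$$\Phi_n(x)=\sum_{\text{leaves }v}\frac{\alpha_v}{|I_L|}\sum_{j\in I_L}\frac{k_v(x_j-x)}{f(x_j)}\,w_v\cdot u_j.$$
Here $k_v$ is the density of the total step along the path to $v$, and $C'=(2+4C_0)\sum|\alpha_v|$, summed over all non-root nodes. Restoring the deleted vertex $i$ changes $\Phi_n$ by $O(1/n)$, so the same function serves for every $i$.

Reversing all signs $\sigma$ gives the opposite inequality and changes $\Phi_n$ by $O(\delta)$. This proves (11).

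For each target accuracy and each coordinate vector $\lambda$, finitely many such neighbourhoods cover $\Omega$. Only countably many events are therefore needed. By (11), the vectors $u_i$ are asymptotically equicontinuous. The Arzelà–Ascoli argument gives a continuous map $u$, extended to a neighbourhood of $\Omega$, such that $\max_i|u_i-u(x_i)|\to0$ along a subsequence.

**Step 4: the limit is affine.** Fix a regular pair $(z,w)$ and unit vectors $z_n\in\partial K_n$ tending to $z$. Pass to a subsequence on which $\psi(z_n)\to c_z$.

Fix $(x,t,\beta)$ as in (E3). Moving $z_n$ along $\pm e$ and normalizing gives unit vectors $z_n^\pm=z_n+O(\delta)$ with $\pm g(z_n^\pm)\ge4\delta/t$. The two pairs supplied by (E3) satisfy (10) with opposite signs, for every $\theta$. Since $\psi$ is homogeneous and $2/\varepsilon$-Lipschitz, each of them has $\psi(x_j-x_i)=t'c_z+o(1)$.

Let $n\to\infty$ and then $\beta\to0$. By continuity,
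$$w\cdot\big(u(x+tz)-u(x)\big)=-tc_z\qquad\text{whenever }x+t\mathbb B\subset\operatorname{int}\Omega.$$
Every interior mollification $\tilde u$ of $u$ therefore satisfies $w\cdot D\tilde u(x)z=-c_z$. Differentiating in $x$ gives $w\cdot D^2\tilde u(x)(a,z)=0$ for all $a$ and all regular pairs. Rigidity gives $D^2\tilde u=0$, so $u$ is affine on $\Omega$.

Use its affine extension. Then
$$(\mathrm{id}-\varepsilon u)(x_i')-x_i=\varepsilon\big(u_i-u(x_i')\big)=o(\varepsilon)$$
uniformly in $i$. This contradicts the minimality of $\varepsilon$. ∎

### A.4 Proof of Lemma 5.3

Take a closed ball in the domain. After translating and dilating, we may assume that it is $\mathbb B$. For small $s\in\mathbb R^d$, the map $F_s=\phi^{-1}(\phi+s)$ is defined on $\mathbb B$ and preserves the $K$-order in both directions. It tends uniformly to the identity as $s\to0$.

We claim that $F_s$ is affine on $\mathbb B$ for all small $s$. Otherwise there are $s_k\to0$ with
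$$e_k=\inf_{T\text{ affine}}\ \sup_{\mathbb B}|TF_{s_k}-\mathrm{id}|>0.$$
Draw an infinite uniform sample from $\mathbb B$, and take $p=1$, $\kappa=1/2$ and $\delta_n=n^{-1/d}$. By the Borel–Cantelli lemma, the outcomes are almost surely typical.

The sample is dense, and the maps $TF_{s_k}$ form a finite-dimensional space. We can therefore choose increasing $n_k$ such that $\delta_{n_k}=o(e_k)$ and the model $((F_{s_k}(x_i))_{i\le n_k},K)$ has loss at least $e_k/2$. This contradicts Proposition A.2.

Let $\chi$ be a smooth probability density supported near zero. The map $G=\int F_s\,\chi(s)\,ds$ is affine and close to the identity, so it is invertible. For small $r$,
$$G(F_r(0))=\int F_s(0)\,\chi(s-r)\,ds.$$
Hence $\phi^{-1}$ is smooth near $\phi(0)$. Its rank is locally constant, because $\phi^{-1}(y+s)=F_s(\phi^{-1}(y))$. Since it is injective, the rank is $d$. The ball was arbitrary, so $\phi$ is a diffeomorphism.

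Differentiating the order relation gives $D\phi(x)K=K'$ for all $x$. For a regular pair $(z,w)$, the function $t\mapsto w\cdot D\phi(x)^{-1}D\phi(x+ta)z$ is nonnegative and vanishes at zero. Thus $Q=D\phi(x)^{-1}D^2\phi(x)$ satisfies the identity in Definition 5.1. It follows that $D^2\phi=0$. ∎

### A.5 Proof of Theorem 6.1

**Separation.** Let $K$ be any cone and let $\Omega$ be as in (A1). We first show that for distinct $a,a'\in\Omega$, there are a sign $s$ and a point $y\in\operatorname{int}\Omega$ with
$$g_K(s(y-a))\,g_K(s(y-a'))<0.\tag{12}$$
Suppose not. Since $a$ lies in a ball inside $\Omega$, the open set $Y=(a+s\operatorname{int}K)\cap\operatorname{int}\Omega$ is nonempty for some $s$. By convexity, its closure contains $a$.

The failure of (12) gives $Y\subset a'+sK$, and hence $a\in a'+sK$. Since $Y$ is open, the corresponding set for $a'$ is also nonempty. The same argument gives $a'\in a+sK$. As $K$ is pointed, $a=a'$, a contradiction.

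**A sequence of counterexamples.** Suppose the theorem fails. For each $k$ there is then an instance with $n\ge k$ and a tolerance $\bar\delta\in[\delta_*,1/k]$ for which the conclusion with $C=k$ fails with probability above $1/n$.

Put $\delta_n=\sqrt k\,\bar\delta$, and pass to a subsequence satisfying (4). Any finite collection of overwhelming events eventually fails with total probability below $1/n$. A diagonal choice therefore gives typical outcomes, together with admissible $\bar\delta$-compatible models $(x',K_n')$ whose loss exceeds $\sqrt k\,\delta_n$.

Pass to a further subsequence on which $K_n'\to K'$, $\Omega_n'\to\Omega'$, and the empirical law of $(x_i,x_i')$ converges to a measure $\Pi$. By admissibility, its marginals have densities between $1/b$ and $b$ on $\Omega$ and $\Omega'$. Its support $\Gamma$ is compact and projects onto both bodies.

**The limit is affine.** By (E1), any two vertex sets of linear size are joined by a selected pair. Compatibility therefore gives
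$$g_K(y-x)\,g_{K'}(y'-x')\ge0\qquad\text{for all }(x,x'),(y,y')\in\Gamma.\tag{13}$$
Suppose that $(x,a),(x,a')\in\Gamma$ with $a\ne a'$. Applying (12) in $\Omega'$ gives an open set $O'$ such that every $(y,y')\in\Gamma$ with $y'\in O'$ has $y\in x\pm\partial K$. This is impossible, because $O'$ has positive mass and $x\pm\partial K$ is Lebesgue-null.

The same argument applies with the coordinates exchanged. So $\Gamma$ is the graph of a homeomorphism $\phi:\Omega\to\Omega'$. By invariance of domain, it maps interior onto interior. By (13) and continuity, it preserves the order there in both directions.

Lemma 5.3 shows that $\phi$ is affine. Replace the fitted models by their images under $\phi^{-1}$. They are $O(\bar\delta)$-compatible with the truth, and hence $\delta_n$-compatible for large $n$. Now $K_n'\to K$ and $\Omega_n'\to\Omega$. Moreover, for each $a>0$, the set
$$S(a)=\{i:|x_i'-x_i|>a\}$$
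has size $o(n)$.

**There are no outliers.** Fix $a>0$. By (12) and compactness, there are $a'>0$ and finitely many closed balls in $\operatorname{int}\Omega$ with the following property. For any two points of $\Omega$ at distance at least $a/2$, inequality (12) holds throughout one of these balls, with both factors at least $3a'$ in absolute value.

Let $i\in S(a)$, and take the ball associated with the points of $\Omega$ nearest to $x_i$ and $x_i'$. For large $n$, compatibility forces every neighbour of $i$ whose return lies in this ball to belong to $S(a')$. By (E2), $i$ has at least $c\,pn$ neighbours in $S(a')$.

Since $|S(a')|=o(n)$, applying (E1) to the indicator vector of $S(a')$ gives
$$|S(a)|\,(c\,pn/2)^2\le(pn)^{4/3}|S(a')|.$$
Thus $|S(a)|=O(n^{-2\kappa/3})|S(a')|$. After $\lceil2/\kappa\rceil$ iterations, we find that $S(a)$ is empty for large $n$.

Hence $\max_i|x_i'-x_i|\to0$. Proposition A.2 bounds the loss by $O(\delta_n)$, which contradicts the choice of the models. ∎

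### A.6 Proof of Theorem 6.3

Let $h>0$ be small. We compare pairs of true models that differ either by moving one return a distance $h$, or by changing the cone by order $h$.

With probability $1-o(1)$, the unchanged returns contain the vertices of a simplex with inradius bounded below. On this event, no output has loss below $c_1h$ for both models, if $c_1$ is small. Indeed, the two aligning maps would satisfy $\tilde TT^{-1}=\mathrm{id}+O(c_1h)$ near those vertices, and hence on $2\mathbb B$. The two models would then differ by only $O(c_1h)$.

It is therefore enough to make the observations under the two models close in total variation.

**The cone term.** Choose a polyhedral cone $K_0$ in the interior of $\mathcal K$. Obtain $K_1\in\mathcal K$ by cutting one vertex off a cross-section at depth $h$. Then $D(K_0,K_1)\asymp h$.

A difference of two returns falls in $K_0\setminus K_1$ with probability $O(h^{d-1})$. With the same returns in both models, all observed labels agree with probability $1-O(Mh^{d-1})$. Take $h$ to be a small multiple of $\min\{1,M^{-1/(d-1)}\}$.

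**The return term.** Fix $K$. Tile space by pairs of adjacent cubes of side $h$, and exchange by translation the two cubes of each pair contained in $\mathbb B$. This involution preserves the uniform law and moves a fraction $1-O(h)$ of the points by exactly $h$.

Apply it to $x_i$, where $i$ has expected degree at most $2M/n$. A label involving $i$ changes only if its margin is at most $h$ in absolute value, which has probability $O(h)$. All labels therefore agree with probability $1-O(hM/n)$. Take $h$ to be a small multiple of $\min\{1,n/M\}$. Together with the cone term, this proves (a).

**Adaptive noisy answers.** Apply the same involution to an index involved in at most $2N/n$ queries in expectation. Under (3), each such query contributes at most $\eta^2h^2/8$ to the Kullback–Leibler divergence, and the other queries contribute nothing.

By the chain rule and Pinsker's inequality, the total variation distance, averaged over the returns, is $O(\eta h\sqrt{N/n})$. Taking $h$ to be a small multiple of $\min\{1,\sqrt{n/N}\}$ proves (b). ∎

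### A.7 Proof of Proposition 7.1

Since $M_J\le n^2$, there are $O(\log n)$ rounds. With probability $1-o(1)$, the event of Theorem 6.1 holds in all of them. By Hoeffding's inequality, with probability $1-o(1)$, every majority taken in any round $t$ is correct whenever its true margin exceeds $\delta_t$ in absolute value.

Work on these events. Suppose that the model of round $t-1$ has loss at most $C\delta_{t-1}$. Both it and the truth lie in $\mathbb B$ and contain a ball of radius $\rho/2$ in their convex hulls. For small $\delta_0$, the aligning map and its inverse therefore have bounded linear parts.

After alignment, (2) shows that the fitted and true margins differ by $O(\delta_t)$. For large $C_1$, every copied label is thus correct, and every queried pair has true margin $O(\delta_t)$. The truth therefore $\delta_t$-fits the labels of round $t$, and Theorem 6.1 gives loss at most $C\delta_t$. Round zero, in which every selected pair is queried, starts the induction.

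The expected number of selected pairs with true margin $O(\delta_t)$ is $O(M_t\delta_t)$. By Markov's inequality, except with probability $0.05+o(1)$, the total number of answers is
$$O\Big(\sum_{t\le J}M_t\delta_t^{-1}\log n\Big).$$
This sum is geometric and gives the stated bound. ∎

## B Limitations

**Constants and computation.** The constants come from compactness, so their dependence on $d$ and $\mathcal K$ is not explicit. We do not give an efficient method for finding a fitting model.

**Feedback.** The labels must concern the whole cone, as in (1). We remove noise by repetition, so persistent errors on pairs with large margin are not covered.

**Returns.** The returns must fill a convex body as in (A1), and the number of objectives must be known.

**Remaining gaps.** The upper and lower bounds differ by a factor $n^\kappa$ in the return term and by a logarithm in the cone term. For margin noise and $d\ge4$, Proposition 7.1 does not match Theorem 6.3(b) when $\epsilon^{-(d-1)/2}\lesssim n\ll\epsilon^{-(d-2)}$.
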